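# The Price of One Shot in Locally Private Federated Subspace Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—The guarantees of Fed-SC, a one-shot scheme for federated subspace clustering, require a device to hold more than $d$ points of each $d$-dimensional subspace it sees. Its privacy–utility tradeoff was left open. We determine when polynomially many devices suffice under device-level local differential privacy. In our model, each device holds $m\le d$ noiseless uniform points from one of at most $L$ subspaces of $\mathbb R^n$, which have weights at least $1/(2L)$ and mutual distances at least $\theta$. The server can recover the subspaces in one shot from $(nL/\theta)^{O(1+\min\{d-m,L\})}$ devices. If only the clustering is wanted and $m\ge C\log^2L$, the exponent falls to $O(1+\min\{d-m,\log L/\log m\})$, and a second round gives recovery with the same exponent. For inverse-polynomially small $\theta$, we prove that both exponents are optimal up to constants, the second against any fixed number of rounds. Hence one-shot recovery can need exponentially many devices where two rounds need polynomially many. A superpolynomial gap persists for nearly orthogonal subspaces. Our bounds count devices, not running time.**

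***Index Terms*—Federated clustering, subspace clustering, local differential privacy, interaction, lower bounds**

## I. Introduction

Federated clustering groups data scattered over many devices without collecting the data. In a *one-shot* scheme, every device speaks once and the server answers once. Xie et al. [1], following the $k$-means scheme of Dennis et al. [2], designed such a scheme for data on a union of $d$-dimensional subspaces. In their scheme, Fed-SC, each device finds its local subspaces and uploads one random unit vector from each. The server then clusters these vectors.

The analysis of Fed-SC has two limitations. A device must hold at least $d+1$ points of every subspace it sees. Also, the uploaded vectors have no formal privacy guarantee, and [1] names the privacy–utility tradeoff as an open direction.

We show that these limitations are tied together. Without privacy, one point per device is enough in principle (Remark 1). With privacy and $m\ge d$ points, a device knows its subspace and can vote for it. With $m<d$ points, devices of the same class hold different random pieces of their subspace, and the server must combine pieces that it never sees.

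The cost depends on the goal. In *recovery*, the server must find the subspaces. In *clustering*, devices must obtain equal labels exactly when they share a subspace. Table I shows when polynomially many private devices suffice in the noiseless model of Section III, where each device sees one subspace.

**TABLE I. Necessary and sufficient conditions for $(nL/\theta)^{O(1)}$ devices**

| Task | One round | Any fixed number $R\ge2$ of rounds |
|---|---|---|
| Recovery | $\min\{d-m,\,L\}=O(1)$ | $\min\{d-m,\,\frac{\log L}{\log 2m}\}=O(1)$ |
| Clustering | $\min\{d-m,\,\frac{\log L}{\log 2m}\}=O(1)$ | $\min\{d-m,\,\frac{\log L}{\log 2m}\}=O(1)$ |

Our contributions in this model are the following.

- For inverse-polynomially small separation, each missing point multiplies the cost of one-shot recovery by a polynomial factor, until about $L$ points are missing (Theorem 1). When $L$ grows, the local sample assumption of Fed-SC is thus necessary for private one-shot recovery, up to an additive constant.
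- With $m=L^{\Omega(1)}$ points, one shot and polynomially many devices let each *device* find its own subspace, even when the *server* cannot. With $m=L^{o(1)}$ and $d-m\to\infty$, no fixed number of rounds gives a polynomial bound (Theorem 2).
- One-shot recovery can need superpolynomially many devices even under the affinity condition of Fed-SC (Theorem 3).

For example, take $n=d+1$, $L=d$, $m=\lfloor d/2\rfloor$ and $\theta=d^{-3}$. Private one-shot recovery needs $d^{\Omega(d)}$ devices. Two rounds need $d^{O(1)}$ devices, each sending one private bit.

Section II reviews earlier work, and Section III states the problem. Section IV gives the schemes, Section V the theorems and proofs, and Section VI concludes.

## II. Related Work

### A. Subspace Clustering and Small Batches

The semi-random model, in which points are uniform on fixed subspaces, underlies the guarantees for sparse and thresholding-based subspace clustering [3], [4] on which Fed-SC builds. For the closely related problem of noiseless Gaussian mixed linear regression, exact recovery from pooled samples is now possible in polynomial time [5].

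Mixed regression has also been studied with a small batch of samples per source [6], [7]. Higher moments permit batches whose size is a small power of the number of components [8], [9]. Diakonikolas and Kane [10] showed that the polynomials nearly vanishing on the components confine them to a set with a small cover. Our second scheme draws on these two ideas. The algorithms above work on raw samples, whereas a one-shot private scheme must fix all its measurements in advance.

### B. Privacy and Interaction

Private subspace clustering has been studied with a trusted curator [11], and private federated estimation of a single subspace in [12]. For $k$-means, one round of local privacy already gives an approximation ratio arbitrarily close to the non-private one, with an additive error [13].

Interaction is known to help exponentially for masked parity [14] and for distribution-free classification [15], [16]. The bound in [16] uses moment matching, as ours do. Pointer chasing separates successive numbers of rounds [17], and sparse mean estimation shows a logarithmic gap [18]. To our knowledge, no earlier work gives superpolynomial bounds of this kind for subspace clustering, or determines their dependence on the number of points per device.

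## III. Preliminaries and Problem Formulation

### A. Data Model

Let $1\le m\le d<n$, $L\ge2$ and $0<\theta\le1/2$. We write $k=d-m$ for the number of missing points. The letters $C,c$ denote large and small positive absolute constants, and $|\cdot|$ is the Euclidean norm of a vector or tensor.

An *instance* consists of at most $L$ subspaces $\mathcal S_\ell\subset\mathbb R^n$ of dimension $d$ and probabilities $w_\ell\ge1/(2L)$. The orthogonal projectors satisfy $\|P_\ell-P_{\ell'}\|_F\ge\theta$ for $\ell\ne\ell'$. The affinity used in [1] is $\operatorname{aff}(\mathcal S_\ell,\mathcal S_{\ell'})=(\operatorname{tr}P_\ell P_{\ell'})^{1/2}$.

Each of $Z\ge2$ devices independently draws a class $\ell$ from $w$. It receives $m$ independent uniform unit vectors $X=(x_1,\dots,x_m)$ in $\mathcal S_\ell$. This is the most heterogeneous case of [1], in which no local clustering is needed.

### B. Federated Protocols

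An *$R$-round protocol* divides the devices into $R$ groups in advance. In round $t$, each device of group $t$ sends a randomized message from a finite set. The message depends on its data, on public coins and on earlier rounds. The *transcript* consists of the public coins and all messages. One-shot means $R=1$.

A protocol has *leakage* at most $\Lambda$ if, given the past, every message has law $\lambda(y\mid X)\pi(y)$, where $\lambda\le\Lambda$ and the distribution $\pi$ does not depend on $X$. This covers two standard constraints:

- Messages of $b$ bits have $\Lambda=2^b$.
- Under $\varepsilon$-local differential privacy [14], changing $X$ changes message probabilities by a factor at most $e^\varepsilon$, so $\Lambda=e^\varepsilon$.

We say *private* when $\varepsilon=1$.

**Research problem.** We seek the number of devices needed to solve each of the following tasks on every instance.

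*Recovery.* With probability at least $2/3$, the server outputs one matrix per subspace, within Frobenius distance $\theta/4$ of its projector.

*Clustering.* Each device computes a label, from any countable set, using its data, its coins and the whole transcript. Condition on the classes of any two devices. With probability at least $2/3$, their labels must be equal if and only if their classes are equal.

**Remark 1.** Without a leakage bound, one vector per device, as in Fed-SC, suffices for every $m\ge1$. Almost surely, any $d$ uploaded vectors are independent, and $d+1$ are dependent only if they come from one subspace. Exhaustive search therefore solves both tasks exactly with $O(L(d+\log L))$ devices.

## IV. Private Federated Subspace Clustering

### A. One-Bit Estimation

To estimate the mean of a statistic $f(X)$ with $|f|\le H$, a device sends a random sign with mean $f(X)/(3H)$. Each sign has probability in $[1/3,2/3]$, so the message is private. By Hoeffding's inequality,
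$$O(KH^2\beta^{-2}\log 2K)\tag{1}$$
devices estimate $K$ prescribed means within $\beta\le H$ in one shot, simultaneously with probability $0.99$.

### B. Recovery by Deconvolution

Let $V$ be the span of a device's points. It is a uniform $m$-dimensional subspace of $\mathcal S_\ell$. For a fixed vector $g$,
$$|P_Vg|^2\overset{d}{=}B\,t_\ell(g),\qquad t_\ell(g)=g^TP_\ell g,\qquad B\sim\mathrm{Beta}(m/2,k/2),\tag{2}$$
with $B=1$ if $k=0$. The server removes the factor $B$ statistically. It then matches the results across nearby directions, as in [19].

**Algorithm 1** (recovery with accuracy $\eta<1$)

1. Publicly draw $g_0$ uniformly from the sphere of radius $1/2$. Put $\Gamma=c\theta/(nL^4)$ and $\kappa=\Gamma/100$.
2. For each $g$ among $g_0$, $g_0+\kappa e_i$ and $g_0+\kappa e_i+\kappa e_j$, use Lemma 1 to find the set $\{t_\ell(g)\}_\ell$ within Hausdorff distance $\eta'=\eta\kappa^2/(2n)$.
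3. Sort all the values found, and split them into groups at gaps larger than $\Gamma/2$.
4. For each group, estimate a projector from
$$2\kappa^2(P_\ell)_{ij}=t_\ell(g_0+\kappa e_i+\kappa e_j)-t_\ell(g_0+\kappa e_i)-t_\ell(g_0+\kappa e_j)+t_\ell(g_0).$$

### C. Clustering by Local Completion

In the second scheme, the server learns only low-order moments. Each device uses them to complete $V$ to its full subspace.

Fix an integer $D\ge1$, put $s=\lceil800L^{2/D}\rceil$, and suppose $m\ge Ds$. For a rank-$d$ orthogonal projector $Q$, regard $T_Q=(I-Q)^{\otimes D}$ as a vector. Define
$$\Sigma=\sum_\ell w_\ell T_{P_\ell}T_{P_\ell}^T,\qquad \gamma=\frac{\theta}{4n},\qquad \eta=\frac{\gamma}{200Ln^2},\qquad \beta=\frac1{16L}\Big(\frac{\eta^2}{4d}\Big)^{2D}.$$
The entries of $\bigotimes_{i=1}^{2D}(I-dx_ix_i^T)$ are unbiased estimates of those of $\Sigma$, and are at most $d^{2D}$ in absolute value.

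**Algorithm 2** (clustering)

1. The server obtains a symmetric $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_{\rm op}\le\beta$ and broadcasts it.
2. Each device chooses any rank-$d$ orthogonal projector $Q$ with
$$Qx_i=x_i\ \text{ for all }i,\qquad T_QT_Q^T\preceq2L(\hat\Sigma+\beta I).\tag{3}$$
3. Its label is the cell containing $Q$ in a public, uniformly shifted grid of mesh $\gamma$ on $\mathbb R^{n\times n}$.

## V. Theoretical Guarantees

### A. Definitions

**Definition 1 (Local order).** The local order is $h=\ln L/\ln(2m+\ln L)$. It is comparable to $\log L/\log m$ when $m\ge C\ln^2L$.

**Definition 2 (Sample transform).** Let $W$ be a standard Gaussian $m\times r$ matrix. A sample transform on $\mathbb R^r$ is a function $F(z)=\mathbb E_Wf(W,Wz)$, where $f$ is measurable, takes values in $\mathbb R$ or $\ell^2$, and satisfies $|f|\le1$.

**Definition 3 (Hyperplane instance).** For $b\in\mathbb R^d$, let
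$$\mathcal S_b=\{(u,\langle b,u\rangle):u\in\mathbb R^d\}\subset\mathbb R^{d+1}\subseteq\mathbb R^n,\qquad a_b=(1+|b|^2)^{-m/2},$$
and let $P_b$ be the projector onto $\mathcal S_b$. For a finitely supported distribution $\mu$ on $\mathbb R^d$, the mixture $\mathcal I(\mu)$ gives $\mathcal S_b$ a weight proportional to $\mu(b)a_b$.

### B. Main Theorems

**Theorem 1 (One-shot recovery).**

*(a) Recovery and clustering are solved by private one-shot protocols with one bit per device and*
$$Z\le(nL/\theta)^{C(1+\min\{k,L\})}.$$

*(b) Every one-shot recovery protocol of leakage at most $\Lambda$ satisfies*
$$Z\Lambda\ge\tfrac1{25}\,(10d^{3/2}L\theta)^{-D},\qquad D=\min\{\lfloor k/4\rfloor,L\}.$$

The two exponents agree up to constants when $\theta\le(nL)^{-C}$.

Part (b) also limits bandwidth. In the example of Section I, polynomially many devices need messages of $\Omega(n\log n)$ bits, the size of a whole data vector at inverse-polynomial precision. In that example the bound $d^{\Omega(d)}$ even survives protecting single points with a constant $\varepsilon$, since then $\Lambda\le e^{m\varepsilon}$.

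**Theorem 2 (Clustering, and further rounds).**

*(a) If $m\ge C\ln^2L$, then one-shot clustering and two-round recovery are solved by private protocols with one bit per device and*
$$Z\le(nL/\theta)^{C(1+\min\{k,h\})}.$$

*(b) Let $R\ge1$ and $\theta\le(nL\Lambda)^{-CR}$. Every $R$-round protocol of leakage at most $\Lambda$, for either task, satisfies*
$$Z\ge\theta^{-D/(2R)},\qquad D=\lfloor\min\{k/4,\ ch/R\}\rfloor.$$

**Corollary 1.** *Fix a task, a number of rounds and a sequence of parameters $(n,d,m,L)$. Private protocols with $(nL/\theta)^{O(1)}$ devices exist for all $\theta$ if and only if the condition in Table I holds along the sequence.*

*Proof.* The quantities $h$ and $\log L/\log2m$ are bounded or unbounded together. If they are bounded, then $m\ge C\ln^2L$ except for bounded $L$, where Theorem 1(a) applies. Sufficiency now follows from the two parts (a). Necessity follows from the two parts (b), with $\theta=(enL)^{-CR}$. ∎

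The hard instances above contain close subspaces. The next theorem shows that near-orthogonality does not remove the obstacle.

**Theorem 3 (Nearly orthogonal subspaces).** *Let $q$ be a prime dividing $d$. Let $1\le D\le q/2$ be an integer, $L=q^D$, $n\ge qd$ and $m\le d/q$. Consider the instances of $L$ equally weighted subspaces with pairwise $\operatorname{aff}^2\le Dd/q$. Suppose that on each of them, with probability at least $2/3$, a one-shot protocol of leakage at most $\Lambda$ outputs a single matrix at Frobenius distance less than $\sqrt d/2$ from some $P_\ell$. Then*
$$Z\Lambda\ge\tfrac13\big(d/(qm)\big)^{(D+1)/2}.$$

Take $q\asymp\ln^6d$, $D=\lfloor\ln d/\ln q\rfloor$, $n=qd$ and $m=\lfloor\sqrt d\rfloor$. For large $d$ and all $Z\le d^{\ln d}$, the condition $\operatorname{aff}/\sqrt d\le1/(15\log Z)$ of [1, Theorem 2] holds. Yet private one-shot recovery needs $d^{\Omega(\log d/\log\log d)}$ devices, while two rounds need $d^{O(1)}$.

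### C. Proof of Main Theorems

The argument has four steps.

1. Lemmas 1 and 2 analyze the two schemes.
2. Lemmas 3 and 4 show that message probabilities are smooth functions of the subspace, on average, when $m<d$. This gives Theorem 1(b).
3. Lemmas 5 and 6 build a tree of subspaces in which each round reveals only one level. This gives Theorem 2(b).
4. A product construction gives Theorem 3.

#### 1) The upper bounds

**Lemma 1.** *Let $|g|\le1$ and $0<\eta'<1/2$. The set $\{t_\ell(g)\}_\ell$ can be found within Hausdorff distance $\eta'$ from estimates of the means of prescribed statistics. Their number, their sup norms and the inverse of the required accuracy are at most $(nL/\eta')^{C(1+\min\{k,L\})}$.*

*Proof.* Write $Y=|P_Vg|^2$ and $t_\ell=t_\ell(g)$. For a polynomial $\psi(t)=\sum\psi_jt^j$, put $\tilde\psi(t)=\sum\psi_jt^j/\mathbb EB^j$. By (2), $\mathbb E\tilde\psi(Y)=\sum_\ell w_\ell\psi(t_\ell)$.

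*Case $L\le k$.* Estimate the first $2L$ moments of $\sum w_\ell\delta_{t_\ell}$ within $\beta'=(\eta'/2)^{2L}/(4L)$. The statistics are bounded by $d^{2L}$, since $\mathbb EB^j\ge d^{-j}$. Choose any distribution on $[0,1]$ that fits the estimates within $\beta'$ and has at most $L$ atoms, each of weight at least $1/(2L)$.

Let $\psi=\prod(t-u)^2$, where $u$ runs over the atoms of either the true or the chosen distribution. Its coefficients have absolute sum at most $4^L$. An atom of the other distribution at distance $\delta$ from the roots therefore satisfies $\delta^{2L}/(2L)\le2\beta'4^L$. Hence $\delta\le\eta'$.

*Case $k<L$.* We may assume $k$ even. Otherwise, multiply $Y$ by an independent $\mathrm{Beta}(d/2,1/2)$ variable, which replaces $k$ by $k+1$ in (2). Now
$$\frac1{\mathbb EB^j}=\prod_{i=0}^{k/2-1}\Big(1+\frac{2j}{m+2i}\Big),\qquad\text{so}\qquad\tilde\psi=\prod_{i=0}^{k/2-1}\Big(1+\frac{2t}{m+2i}\frac{\partial}{\partial t}\Big)\psi .$$
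Put $J=\lceil\ln(100L)/\eta'^2\rceil$. Use $\psi_u(t)=(1-(t-u)^2)^J$, for $u$ in a grid on $[0,1]$ of mesh $1/(2\sqrt J)$. Markov's inequality for polynomial derivatives gives $|\tilde\psi_u|\le(1+16J^2)^{k/2}$ on $[0,1]$.

The mean $\sum w_\ell\psi_u(t_\ell)$ is at least $3/(8L)$ if $u$ is within one mesh of an atom. It is at most $1/(100L)$ if $u$ is farther than $\eta'$ from all atoms. Estimate it within $1/(10L)$, and keep the points $u$ whose estimate exceeds $1/(5L)$. ∎

*Proof of Theorem 1(a).* For a nonzero symmetric $A$ and a standard Gaussian $\xi$, the Carbery–Wright inequality [20] gives $\Pr(|\xi^TA\xi|\le u\|A\|_F)\le C\sqrt u$. Write $g_0=\xi/(2|\xi|)$ and apply this to all $P_\ell-P_{\ell'}$. With probability $0.99$, the values $t_\ell(g_0)$ are $\Gamma$-separated.

Every direction used has $|t_\ell(g)-t_\ell(g_0)|\le4\kappa$. Step 3 therefore produces one group per subspace and identifies each $t_\ell(g)$ within $\eta'$. Step 4 has Frobenius error at most $2n\eta'/\kappa^2=\eta$. Lemma 1 and (1) bound the number of devices, and the total failure probability is at most $0.02$.

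For clustering, a device chooses the $\ell$ minimizing $x_1^T(I-\hat P_\ell)x_1$. For its own class $\ell$, this value is at most $\eta$. For $\ell'\ne\ell$, the matrix $P_\ell(I-P_{\ell'})P_\ell$ has trace at least $\theta^2/2$. It thus has a unit eigenvector $v\in\mathcal S_\ell$ with eigenvalue at least $\theta^2/(2d)$.

We have $\Pr(|\langle v,x_1\rangle|\le u)\le u\sqrt d$. Take $u=1/(100L\sqrt d)$ and $\eta=\theta^2u^2/(5d)$. Outside an event of probability $0.01$, accurate estimates then give the device its correct label. By privacy, conditioning on two devices' classes multiplies the server's failure probability by at most $e^2$. Finally, $0.02e^2+0.02<1/3$. ∎

**Lemma 2.** *For a device with projector $P$, the following holds with probability at least $1-0.01/L$ over its points. Whenever $\|\hat\Sigma-\Sigma\|_{\rm op}\le\beta$, the projector $P$ satisfies (3), and every solution $Q$ of (3) has $\|Q-P\|_F\le\eta$.*

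*Proof.* The first claim follows from $w_\ell\ge1/(2L)$. Testing (3) on unit vectors orthogonal to all $T_{P_\ell}$ shows that $T_Q$ lies within $2\sqrt{L\beta}$ of their span.

Form $D$ disjoint groups of $s$ points, and put
$$E_j=P-\frac ds\sum_{i\in\text{group }j}x_ix_i^T,\qquad E=E_1\otimes\dots\otimes E_D.$$
The $E_j$ are independent and centered, and $|E|\le(2d)^D$. Since $\operatorname{Var}(d\,x_1^TAx_1)\le2\|A\|_F^2$ for every $A$, the second-moment matrix of $E$ is at most $(2/s)^DI$.

Let $\mathcal C$ be the orthogonal projection that applies $A\mapsto PAP$ in each factor, so that $\mathcal CE=E$. Let $\Pi$ project onto the span of the $\mathcal CT_{P_\ell}$, which has dimension at most $L$. Then $\mathbb E|\Pi E|^2\le L(2/s)^D\le1/(400L)$. Hence $|\Pi E|\le1/2$ with probability at least $1-0.01/L$.

On this event, let $Q$ satisfy (3), and put $\Delta=\langle I-Q,P\rangle=\frac12\|P-Q\|_F^2$. Because $Q$ fixes the points, $\langle I-Q,E_j\rangle=\Delta$ for every $j$. The matrix $P(I-Q)P$ is positive semidefinite with trace $\Delta$, so $|\mathcal CT_Q|\le\Delta^D$. Splitting the inner product along $\Pi$ gives
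$$\Delta^D=\langle\mathcal CT_Q,E\rangle\le\tfrac12\Delta^D+2\sqrt{L\beta}\,(2d)^D .$$
By the choice of $\beta$, this implies $\Delta\le\eta^2/2$. ∎

*Proof of Theorem 2(a).* If $k\le h$, use Theorem 1(a). Otherwise, take $D=\lceil4\ln L/\ln m\rceil=O(1+h)$. Then $L^{2/D}\le\sqrt m$, and $m\ge C\ln^2L$ gives $Ds\le m$. By (1), step 1 of Algorithm 2 succeeds with probability $0.99$ using $(nL/\theta)^{CD}$ devices.

Cells have diameter $\theta/4$, so different $P_\ell$ lie in different cells. With probability at least $1-2Ln^2\eta/\gamma=0.99$, every $P_\ell$ is farther than $\eta$ from the boundary of its cell. Lemma 2 then assigns a device the cell of its own projector. Conditionally on two devices' classes, the failure probability is at most $0.01e^2+0.02<1/3$.

For recovery, fresh devices compute their cells in a second round. True cells have probability at least $0.49/L$, and all other cells together have probability at most $0.01/L$. We use a standard frequency estimate, cf. [21]. Each device receives its own public random assignment of signs to cells, and privately reports the sign of its cell.

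Three times the product of the report and the sign of a given cell is an unbiased estimate of that cell's probability. There are at most $(Cn/\theta)^{n^2}$ relevant cells. By Hoeffding's inequality, $O(L^2n^2\log(n/\theta))$ devices identify the true ones with probability $0.99$. The server outputs their centers. ∎

#### 2) Smoothing and the one-shot lower bound

A sample transform is a dual Radon transform, and it is classical that such transforms gain derivatives [22]. We need a Gaussian version with explicit dependence on the dimension.

**Lemma 3.** *Let $D\ge1$ and $r\ge m+4D$. Let $F$ be a sample transform on $\mathbb R^r$, and let $g,g'$ be independent standard Gaussian vectors.*

*(i) Suppose $F$ is real. If two finitely supported distributions $\nu,\nu'$ on the ball of radius $\rho\le1$ have equal moments of all degrees below $D$, then*
$$\mathbb E\Big|\int F(g+v)\,d(\nu-\nu')(v)\Big|\le4(\rho\sqrt r)^D.$$

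*(ii) For $0\le\tau\le1$, we have $\mathbb E|F(g)-F(g\cos\tau+g'\sin\tau)|^2\le\tau^2r$.*

*Proof.* Let $F=\sum_jF_j$ be the Hermite expansion. We first show that
$$\sum_jj^D\|F_j\|_2^2\le r^D\,\mathbb E|f(W,Wg)|^2\le r^D.\tag{4}$$
By summing over coordinates, it suffices to treat real $f$.

Identify Hermite components of degree $j$ isometrically with symmetric tensors. Let $\Pi$ project onto the row space of $W$. The function $z\mapsto f(W,Wz)$ depends only on $\Pi z$, so its $j$th tensor $A_j(W)$ is fixed by $\Pi^{\otimes j}$. The tensor of $F_j$ is $\mathbb EA_j$. For a unit tensor $A$, Cauchy–Schwarz gives
$$\langle A,\mathbb EA_j\rangle^2=\big(\mathbb E\langle\Pi^{\otimes j}A,A_j\rangle\big)^2\le\|K_j\|_{\rm op}\,\mathbb E|A_j|^2,\qquad K_j=\mathbb E\,\Pi^{\otimes j}.$$

Now let $A$ be a top eigenvector of the positive semidefinite operator $K_j$, viewed as a multilinear form. Choose unit vectors $u_1,\dots,u_j$ maximizing $|A(u_1,\dots,u_j)|$. By maximality and Hölder's inequality,
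$$\|K_j\|_{\rm op}=\frac{|\mathbb EA(\Pi u_1,\dots,\Pi u_j)|}{|A(u_1,\dots,u_j)|}\le\mathbb E\prod_i|\Pi u_i|\le\mathbb EB^{j/2},$$
where now $B\sim\mathrm{Beta}(m/2,(r-m)/2)$. Moreover,
$$j^DB^{j/2}\le j^De^{-j(1-B)/2}\le\Big(\frac{2D}{1-B}\Big)^D,\qquad\mathbb E(1-B)^{-D}=\prod_{i=1}^D\frac{r-2i}{r-m-2i}\le\Big(\frac r{2D}\Big)^D.$$
Thus $j^D\|K_j\|_{\rm op}\le r^D$, and Parseval's identity gives (4).

For (i), Cauchy–Schwarz with the Gaussian likelihood ratio gives
$$\mathbb E|G(g+v)|\le e^{|v|^2/2}\|G\|_2\tag{5}$$
for every square-integrable $G$. Let $\bar F$ be a finite Hermite truncation of $F$. By (4), $\|\nabla^D\bar F\|_2\le r^{D/2}$. The Taylor polynomial of degree $D-1$ of $v\mapsto\bar F(g+v)$ integrates to zero against $\nu-\nu'$. By (5), the integral remainder has expected absolute value at most $e^{1/2}(\rho\sqrt r)^D$ at each $v$. This proves (i) for $\bar F$, and (5) lets us pass to the limit.

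For (ii), the left side equals $2\sum_j(1-\cos^j\tau)\|F_j\|_2^2\le\tau^2\sum_jj\|F_j\|_2^2$. Apply (4) with $D=1$. ∎

To connect this lemma with uniform data, let $U$ be a standard Gaussian $m\times d$ matrix. Let $X(U,Ub)$ consist of the normalized rows of $(U,Ub)$. For a function $\varphi$ of the data, put
$$N_\varphi(b)=\mathbb E\big[e^{-|Ub|^2/2}\varphi(X(U,Ub))\big].$$

**Lemma 4.**

*(i) The mean of $\varphi$ on a device of $\mathcal S_b$ is $N_\varphi(b)/a_b$. In particular, $N_1(b)=a_b$.*

*(ii) If $|\varphi|\le1$, then $z\mapsto N_\varphi(b_0+\sigma z)$ is a sample transform on $\mathbb R^r\subseteq\mathbb R^d$, for all fixed $b_0$ and $\sigma$.*

*(iii) If $|b|,|b'|\le m^{-1/2}$, then $a_b\ge1/2$ and $\|P_b-P_{b'}\|_F\ge|b-b'|/2$.*

*(iv) Suppose $\mu$ is supported on $|b|\le m^{-1/2}$. The laws of a message under $\mathcal I(\mu)$ and $\mathcal I(\mu')$ have total variation distance at most*
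$$2\sum_y\pi(y)\Big|\int N_{\lambda(y\mid\cdot)}\,d(\mu-\mu')\Big|.$$

*Proof.* In the coordinate $u$, the standard Gaussian on $\mathcal S_b$ has density $(1+|b|^2)^{1/2}e^{-\langle b,u\rangle^2/2}$ relative to $\mathcal N(0,I_d)$. This gives (i). For (ii), let $W$ be the first $r$ columns of $U$, and average over the others.

For (iii), we have $a_b\ge e^{-1/2}$. The angle between the two normals gives
$$\|P_b-P_{b'}\|_F^2=2\,\frac{|b-b'|^2+|b|^2|b'|^2-\langle b,b'\rangle^2}{(1+|b|^2)(1+|b'|^2)}\ge\frac{|b-b'|^2}2.$$

For (iv), the message law is the normalization of $\pi(y)\int N_{\lambda(y\mid\cdot)}\,d\mu$, whose total mass is at least $1/2$. The normalizations of nonzero nonnegative vectors $u,u'$ have total variation distance at most $\|u-u'\|_1/\|u\|_1$. ∎

*Proof of Theorem 1(b).* Put $\sigma=1/(10d)$ and $\rho=10dL\theta$. The claim is trivial unless $D\ge1$ and $\rho\le1$.

Let $\nu_0,\nu_1$ be uniform on the even and odd vertices of a regular $2L$-gon of radius $\rho$, centered at the origin of $\mathbb R^d$. Their moments of degree below $L$ agree. Draw $g\sim\mathcal N(0,I_d)$, and let $\mu_i$ be the law of $\sigma(g+v)$ with $v\sim\nu_i$.

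With probability at least $24/25$, we have $|g|\le5\sqrt d$. All $2L$ vectors $b$ then have norm at most $m^{-1/2}$, and their projectors are separated by $\sigma\rho/L=\theta$. Both $\mathcal I(\mu_i)$ are valid instances, and no output is correct for both. Their transcripts must therefore have total variation distance at least $1/3$.

The message rules are independent of $g$. Apply Lemma 4(iv) and Lemma 3(i), with $r=d$ and $\varphi=\lambda(y\mid\cdot)/\Lambda$, and sum over devices. This gives $\frac{24}{25}\cdot\frac13\le8Z\Lambda(\rho\sqrt d)^D$, as claimed. ∎

#### 3) The lower bound for several rounds

**Lemma 5.** *Let $D\ge1$, $p\ge2$ and $M\ge(50pr)^{3D}$. Let $z_1,\dots,z_M$ be independent standard Gaussians in $\mathbb R^r$. With probability at least $1-3Me^{-p}$, all $|z_i|\le e\sqrt{pr}$, and some distribution $\sum\omega_i\delta_{z_i}$ with $\omega_i\ge1/(2M)$ has the standard Gaussian moments up to degree $D$.*

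*Proof.* A Hilbert-valued Gaussian polynomial $Y$ of degree at most $j$ satisfies $\|Y\|_p\le p^{j/2}\|Y\|_2$, by hypercontractivity [23]. Hence $|Y|\le ep^{j/2}\|Y\|_2$ except with probability $e^{-p}$.

Let $\phi(z)\in\mathbb R^N$ list the orthonormal Hermite polynomials of degree at most $D$, starting with $1$. Here $N\le(2r)^D$. For $G=\frac1M\sum\phi(z_i)\phi(z_i)^T$, we have $\mathbb E\|G-I\|_F^2\le\mathbb E|\phi|^4/M\le16^DN^2/M$. With the stated probability,
$$|z_i|\le e\sqrt{pr},\qquad|\phi(z_i)|\le ep^{D/2}\sqrt N,\qquad\|G-I\|_F\le e(4p)^DN/\sqrt M.$$
Put $\omega_i=\phi(z_i)^TG^{-1}e_1/M$. Then $\sum\omega_i\phi(z_i)=e_1$, which is the moment condition. Also, $|M\omega_i-1|\le2|\phi(z_i)|\,\|G-I\|_F\le1/2$. ∎

**Construction.** Let $D$ be as in Theorem 2(b), and assume $D\ge1$. Set
$$r=m+4D,\quad p=\ln(400L),\quad M=\lfloor L^{1/R}/4\rfloor,\quad H=e\sqrt{pr},$$
$$\sigma=\frac1{2H\sqrt m},\quad\tau=\frac1{60\Lambda^2\sqrt r},\quad\zeta=\frac\tau{100L^2},\quad\rho=\Big(\frac{4\theta}{\sigma\zeta}\Big)^{1/R}.$$
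We have $r\le d$. Since $50pr$ is at most a fixed power of $2m+\ln L$, the bound $D\le ch/R$ gives $M\ge(50pr)^{3D}$. The quantities $H,r,1/\sigma,1/\zeta$ are at most fixed powers of $nL\Lambda$. The hypothesis on $\theta$ therefore gives
$$\rho\le\frac{\zeta}{8H},\qquad80\Lambda^3L\,(2\rho H\sqrt r)^D\le\theta^{D/(2R)}.\tag{6}$$

Build a tree of depth $R$. Each node of depth below $R-1$ has one family of $M$ children. Each node of depth $R-1$ has two families of $M$ leaves, matched in *twin* pairs.

Give every node $v$ a standard Gaussian vector $z_v\in\mathbb R^r$. These vectors are independent, except that twins have coordinatewise correlation $\cos\tau$. A leaf with path $v_0,\dots,v_R$ from the root represents
$$b=\sigma\sum_{t=0}^R\rho^tz_{v_t}.$$
Weight each family by Lemma 5, or uniformly if its conclusion fails. Give the two leaf families of a node equal mass. A random descent through the tree then defines a distribution $\mu$ on $\mathbb R^d$.

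Call the tree *good* if Lemma 5 succeeds for every family, the root vector has norm at most $H$, and siblings' vectors are at distance at least $\zeta$. There are at most $L$ nodes, and a given pair of siblings is too close with probability at most $\zeta/\tau$. Hence
$$\Pr(\text{good})\ge1-4Le^{-p}-L^2\zeta/\tau=0.98.$$

For a good tree, $|b|\le2\sigma H=m^{-1/2}$. Leaves whose paths split at depth $t$ are at distance at least $\sigma\rho^t(\zeta-4\rho H)\ge2\theta$. Each weight in $\mathcal I(\mu)$ is at least $(2M)^{-R}/4\ge1/(2L)$. Thus $\mathcal I(\mu)$ is a valid instance.

**Lemma 6.** *Every $R$-round protocol of leakage at most $\Lambda$ has a simulated transcript whose law depends only on the vectors of depth below $R$, such that*
$$\mathbb E\big[\mathbf 1_{\rm good}\,\mathrm{TV}(\text{real},\text{simulated})\big]\le\xi:=8Z\Lambda L(2\rho H\sqrt r)^D.$$
*Here the distance is taken conditionally on the tree.*

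*Proof.* For a node $v$ of depth $t-1$, let $\nu_v$ be the law of $\rho z_{v_t}+\rho^2z_{v_{t+1}}+\cdots$ along a random descent from $v$. Suppose Lemma 5 succeeds for all families below $v$. Then $\nu_v$ is supported on the ball of radius $2\rho H$. By induction from the leaves, its moments up to degree $D$ are those of the same sum with independent Gaussians. They therefore depend only on $t$. Fix one such distribution $\nu_t^*$.

Obtain $\mu_t$ from $\mu$ by replacing $\nu_v$ with $\nu_t^*$ at every node of depth $t-1$. It depends only on vectors of depth at most $t-1$. In the simulation, the devices of round $t$ draw their data from $\mathcal I(\mu_t)$.

Couple the two executions until they first differ. Their distance is at most the sum, over devices, of the distance between the two message laws, averaged over the *simulated* past. For a good tree and a device of round $t$, Lemma 4 bounds this distance by
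$$2\Lambda\sum_y\pi(y)\sum_{v\text{ of depth }t-1}\Big|\int F_{v,y}(z_v+u)\,d(\nu_v-\nu_t^*)(u)\Big|.$$
Here $F_{v,y}$ is a sample transform determined by the past and by the vectors of the proper ancestors of $v$.

The simulated past depends only on vectors of depth at most $t-2$. Condition on these vectors, on the past, and on the vectors below $v$. This fixes $F_{v,y}$ and $\nu_v$, while $z_v$ remains standard Gaussian. Bound $\mathbf 1_{\rm good}$ by the indicator that Lemma 5 succeeds below $v$. By Lemma 3(i), each absolute value then contributes at most $4(2\rho H\sqrt r)^D$. Summing over nodes and devices proves the lemma. ∎

*Proof of Theorem 2(b).* By (6), it suffices to show $\xi\ge0.1/\Lambda^2$. Fix a pair of twins $v,v'$, representing $b,b'$. Given the simulated transcript and the vectors of depth below $R$, the pair $(z_v,z_{v'})$ keeps its original law.

*Recovery.* With probability at least $0.65$, the tree is good and one of at most $L$ output matrices is within $\theta/4$ of $P_b$. For a fixed matrix, Lemma 4(iii) confines $z_v$ to a set of diameter at most $\theta/(\sigma\rho^R)=\zeta/4$. In the simulation, the event therefore has probability at most $L\zeta/4<0.01$. Hence $\xi\ge0.6$.

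*Clustering.* Give device 1 the class $v$. Let $A_=$ and $A_{\ne}$ be the probabilities that the tree is good and devices 1 and 2 obtain equal labels, when device 2 has class $v$ and $v'$, respectively. Correctness gives $A_=-A_{\ne}\ge0.98/3>0.3$.

Consider the *muted* protocol, in which these two devices draw their messages from their reference distributions $\pi$. For a transcript $\mathcal T$ containing their messages $y_1,y_2$, define vectors indexed by labels:
$$\varphi_i(X)=\lambda_i(y_i\mid X)\,\big(\Pr[\text{device }i\text{ outputs }j\mid X,\mathcal T]\big)_j,\qquad\Phi_i(b)=N_{\varphi_i}(b)/a_b.$$
Both have norm at most $\Lambda$. Given the data and the transcript, the two labels are independent. A change of measure thus gives
$$A_==\mathbb E\,\mathbf 1_{\rm good}\langle\Phi_1(b),\Phi_2(b)\rangle,\qquad A_{\ne}=\mathbb E\,\mathbf 1_{\rm good}\langle\Phi_1(b),\Phi_2(b')\rangle,$$
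where $\mathcal T$ is the muted transcript. By Lemma 6, replacing it with its simulation changes each expectation by at most $\Lambda^2\xi$.

On a good tree,
$$|\Phi_2(b)-\Phi_2(b')|\le2|N_{\varphi_2}(b)-N_{\varphi_2}(b')|+4\Lambda|N_1(b)-N_1(b')|.$$
In the simulation, Lemmas 4(ii) and 3(ii) bound the expectation of the right side by $6\Lambda\tau\sqrt r$. Therefore
$$0.3\le2\Lambda^2\xi+6\Lambda^2\tau\sqrt r=2\Lambda^2\xi+0.1,$$
as required. ∎

#### 4) Nearly orthogonal subspaces

*Proof of Theorem 3.* Put $d_0=d/q$. Take $q$ orthogonal copies of $\mathbb R^d$, indexed by $i\in\mathbb F_q$. In each copy, independently choose a uniformly random orthogonal decomposition into subspaces $(\mathcal U_{i,a})_{a\in\mathbb F_q}$ of dimension $d_0$.

For a polynomial $\psi$ over $\mathbb F_q$ of degree at most $D$, let $\mathcal S_\psi=\bigoplus_i\mathcal U_{i,\psi(i)}$. The first instance uses all $\psi$ whose coefficient of degree $D$ is $0$, and the second uses those for which it is $1$.

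Distinct polynomials agree in at most $D$ places. All $2L$ subspaces therefore have pairwise $\operatorname{aff}^2\le Dd_0$ and projector distance at least $\sqrt d$. The transcripts of the two instances must have total variation distance at least $1/3$.

Give the devices standard Gaussian points, which they can normalize. Their components in the $q$ copies are independent. In one copy, let $\mathcal U$ be the uniform subspace and $V$ the span of the $m$ components. Given $V$, the components are independent of $\mathcal U$. The pair $(V,\mathcal U)$ is distributed as the spans of the first $m$ and of all of $d_0$ independent Gaussian vectors in $\mathbb R^d$.

A function of $\mathcal U$ is symmetric in these $d_0$ vectors. By its Hoeffding decomposition, conditioning on $m$ of them retains at most a fraction $m/d_0$ of its variance, cf. [24]. By duality, the map $\varphi\mapsto\mathbb E[\varphi\mid\mathcal U]$ has norm at most $\sqrt{m/d_0}$ on centered functions of the components.

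Fix a message $y$. Let $F(\mathcal U_1,\dots,\mathcal U_q)$ be the mean of $\lambda(y\mid X)$ for data from $\bigoplus\mathcal U_i$. Write $F=\sum_IF_I$ for its Hoeffding decomposition under independent uniform $\mathcal U_i$. Taking tensor products of the preceding bound gives
$$\Big\|\sum_{|I|>D}F_I\Big\|_2\le\Lambda(m/d_0)^{(D+1)/2}.$$
In both instances, the values of $\psi$ at any $D$ places are independent and uniform. The terms with $|I|\le D$ thus contribute equally to the two message laws. For each fixed $\psi$, the subspaces $\mathcal U_{i,\psi(i)}$ are independent and uniform, so the display bounds the remaining terms. The expected total variation distance per device is therefore at most $\Lambda(m/d_0)^{(D+1)/2}$. Summing over devices proves the theorem. ∎

## VI. Conclusion

In the noiseless semi-random model with one subspace per device, we have characterized when a fixed number of locally private rounds succeeds with polynomially many devices. For growing $L$, one-shot recovery requires each device to determine all but a bounded number of dimensions of its subspace. One-shot clustering and two-round recovery also succeed with $L^{\Omega(1)}$ points per device, and no fixed number of further rounds enlarges this range.

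Several questions remain open. Our upper bounds assume exact data and do not control running time. We have not determined the constants in the exponents, or the exponent for clustering when $m<C\log^2L$. The lower bounds concern local constraints and do not cover a trusted curator or shuffler.

## References

[1] S. Xie, Y. Wu, K. Liao, L. Chen, C. Liu, H. Shen, M. Tang, and L. Sun, "Fed-SC: One-shot federated subspace clustering over high-dimensional data," *ICDE*, 2023.

[2] D. K. Dennis, T. Li, and V. Smith, "Heterogeneity for the win: One-shot federated clustering," *ICML*, 2021.

[3] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, 2012.

[4] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, 2015.

[5] Y. Cao, H. Qi, and H. Wang, "Learning mixtures of linear regressions in polynomial time," arXiv:2612.50967.

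[6] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh, "Meta-learning for mixed linear regression," *ICML*, 2020.

[7] A. Jain, R. Sen, W. Kong, A. Das, and A. Orlitsky, "Linear regression using heterogeneous data batches," arXiv:2309.01973.

[8] W. Kong, R. Somani, S. Kakade, and S. Oh, "Robust meta-learning for mixed linear regression with small batches," *NeurIPS*, 2020.

[9] I. Diakonikolas, D. M. Kane, S. Karmalkar, S. Liu, and T. Pittas, "Batch list-decodable linear regression via higher moments," arXiv:2503.09802.

[10] I. Diakonikolas and D. M. Kane, "Small covers for near-zero sets of polynomials and learning latent variable models," *FOCS*, 2020.

[11] Y. Wang, Y.-X. Wang, and A. Singh, "Differentially private subspace clustering," *NeurIPS*, 2015.

[12] J. Li, T. T. Cai, D. Xia, and A. R. Zhang, "Federated PCA and estimation for spiked covariance matrices: Optimal rates and efficient algorithm," arXiv:2411.15660.

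[13] A. Chang, B. Ghazi, R. Kumar, and P. Manurangsi, "Locally private k-means in one round," *ICML*, 2021.

[14] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" arXiv:0803.0924.

[15] A. Daniely and V. Feldman, "Locally private learning without interaction requires separation," arXiv:1809.09165.

[16] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," arXiv:1911.04014.

[17] M. Joseph, J. Mao, and A. Roth, "Exponential separations in local differential privacy," arXiv:1907.00813.

[18] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "The role of interactivity in structured estimation," arXiv:2203.06870.

[19] A. T. Kalai, A. Moitra, and G. Valiant, "Efficiently learning mixtures of two Gaussians," *STOC*, 2010.

[20] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.

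[21] R. Bassily and A. Smith, "Local, private, efficient protocols for succinct histograms," *STOC*, 2015.

[22] R. S. Strichartz, "$L^p$ estimates for Radon transforms in Euclidean and non-Euclidean spaces," *Duke Math. J.*, 1981.

[23] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[24] A. Dembo, A. Kagan, and L. A. Shepp, "Remarks on the maximum correlation coefficient," *Bernoulli*, 2001.
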